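# STABLE PATHS TO NON-EXTREMAL EQUILIBRIA IN INFINITE HORIZON CONTROL PROBLEMS: LIMITS OF THE LINEAR-QUADRATIC METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-quadratic approximation of a discrete time infinite horizon problem at an equilibrium requires a constant adjoint vector. It is proved that, for $C^2$ data and a discount factor $\beta<1$, such a vector exists whenever all nearby initial states have optimal paths whose states and controls stay near the equilibrium. No controllability, invertibility or concavity is assumed. Three examples show that the statement fails for $\beta=1$, for $C^1$ data, and when the initial states in question merely have density one. Moreover, for every $\beta<1$ and in all dimensions, an open set of local problems is constructed in which the optimal paths from a half-neighborhood converge to an equilibrium without a constant adjoint vector. There the value function has a square root singularity.

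*2020 Mathematics Subject Classification.* 49K21, 49N10, 91B62.

*Key words and phrases.* Optimal control; infinite horizon; stable path; abnormal extremal.

## 1. Introduction

The usual analysis of a dynamic economic model begins by solving the stationary first order conditions and then expands the Hamiltonian to second order at the solution. Brunovský and Zákopčan [6] justified this procedure for mild discounts under five hypotheses on the undiscounted problem:

- the existence of a steady state extremal (Q2);
- negative definiteness of the Hessian of the Hamiltonian (Q3);
- two invertibility conditions (Q1, Q5) and controllability (Q4), which they regard as generic.

We ask how far their conclusion can be extended. Can optimal paths settle at an equilibrium which the stationary first order conditions do not detect?

Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be open, $f:X\times U\to\mathbb R$, $F:X\times U\to\mathbb R^n$ and $\beta\in(0,1]$. A *path* is a sequence $\xi_t=(x_t,u_t)\in X\times U$, $t\ge0$, with $x_{t+1}=F(\xi_t)$. It is *feasible* if
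$$J=\sum_{t=0}^\infty\beta^tf(\xi_t)$$
converges. The value $V(x_0)$ is the supremum of $J$ over the feasible paths from $x_0$, with $\sup\emptyset=-\infty$. A path attaining it is *optimal*.

An *equilibrium* is a point $\bar\xi=(\bar x,\bar u)\in X\times U$ with $F(\bar\xi)=\bar x$. Put $A=D_xF(\bar\xi)$, $B=D_uF(\bar\xi)$ and $H(\xi,\psi)=f(\xi)+\beta\,\psi\cdot F(\xi)$. We call $\bar\xi$ *extremal* if there is a $\bar\psi\in\mathbb R^n$ such that
$$\nabla_xH(\bar\xi,\bar\psi)=\bar\psi,\qquad \nabla_uH(\bar\xi,\bar\psi)=0. \tag{1}$$
For a neighborhood $N$ of $\bar\xi$, let $\Sigma(N)$ be the set of initial states having an optimal path contained in $N$. We call $\bar\xi$ *stable* if $\bar x$ is an interior point of every $\Sigma(N)$. We call it *weakly stable* if every $\Sigma(N)$ has nonempty interior. The equilibria of the local problems of [6, Section 4] are stable.

We prove that for $\beta<1$ and $C^2$ data every stable equilibrium is extremal and satisfies a semidefinite second order condition. Thus, at the given discount, the analogue of Q2 and a weak form of Q3 are necessary, even when Q1, Q4 and Q5 all fail. Stable paths to a non-extremal equilibrium cannot fill a neighborhood. Our examples show that they can fill half of one for an open set of data, and a set of density one for a particular polynomial problem. They can fill all of it if $\beta=1$ or if the data are only $C^1$.

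The question has arisen in optimal taxation. In Lansing's example [10] the allocation converges while the multipliers do not; see [11], [12] for the role of this phenomenon. The general results we know avoid it by assumption. The local turnpike theorem in [13] assumes normality and a rank condition. Convergence of the adjoint variable is proved in [8], in continuous time and without discount, under strict dissipativity, stabilizability and uniqueness of the steady state multiplier. In [15] a stable discounted equilibrium is characterized by a static problem which contains the unknown function $V$. The infinite horizon maximum principles [3], [4] yield multipliers which need be neither normal nor bounded.

Several of our tools are known:

- obtaining normal multipliers at points where the value function has a one-sided differential [1], [7];
- neglecting perturbations whose growth is dominated by the discount [2];
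- weighted sequence spaces for pseudostable manifolds [9].

The additional observation is that the modes slower than $\beta^{-1}$ and the modes faster than $\beta^{-1/2}$ admit different estimates, and that for $\beta<1$ these two ranges cover the whole spectrum.

Section 2 proves the necessity theorem. Section 3 develops a one-sided counterpart of the theory of [6] and shows that it applies to an open set of problems. Section 4 contains the three counterexamples, and Section 5 some comments.

## 2. Stability and the steady state equations

In this section $\beta<1$ and $f,F\in C^2$. We assume

**S:** The equilibrium $\bar\xi$ is weakly stable and $V$ is bounded below on a neighborhood of $\bar x$.

Every stable equilibrium satisfies **S**, because $f$ is bounded near $\bar\xi$.

Fix a number $\rho$, which is not the modulus of an eigenvalue of $A$, such that
$$\beta^{-1/2}<\rho<\beta^{-1}. \tag{2}$$
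Then $\beta\rho<1$ and $\gamma:=1/(\beta\rho^2)<1$. After a linear change of coordinates, $\mathbb R^n=E^-\oplus E^+$ is an orthogonal sum, $A=A_-\oplus A_+$, and for some $\varepsilon>0$
$$\|A_-\|\le\rho-8\varepsilon,\qquad \|A_+^{-1}\|\le(\rho+8\varepsilon)^{-1}.$$
Either summand may be trivial. Superscripts $\pm$ denote components.

Choose $r>0$ so that the closed ball of radius $2r$ about $\bar\xi$ lies in $X\times U$, the bound $\|D_xF-A\|\le\varepsilon$ holds on this ball, and $V$ is bounded below for $|x-\bar x|\le 2r$. Unless said otherwise, constants depend only on these data.

**Proposition 2.1.** *Let $\tilde\xi_0,\dots,\tilde\xi_T$ lie within $r$ of $\bar\xi$, let $e_t=F(\tilde\xi_t)-\tilde x_{t+1}$, and let $b\in E^+$. Suppose*
$$\sigma:=|b|+\frac1{4\varepsilon}\max_{t<T}\rho^{T-t}|e_t|\le\frac r2 .$$
*Then there are $y_0,\dots,y_T$ with*
$$\tilde x_{t+1}+y_{t+1}=F(\tilde x_t+y_t,\tilde u_t),\qquad y_0^-=0,\qquad y_T^+=b,\qquad |y_t|\le2\sigma\rho^{t-T}.$$
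*If all $e_t$ vanish, then also $|y_T^-|\le|b|/2$.*

*Proof.* Put $g_t(y)=F(\tilde x_t+y,\tilde u_t)-\tilde x_{t+1}-Ay$. Then $g_t(0)=e_t$, and $g_t$ is $\varepsilon$-Lipschitz for $|y|\le r$. We have to solve
$$y_t^-=\sum_{j<t}A_-^{t-1-j}g_j^-(y_j),\qquad y_t^+=A_+^{t-T}b-\sum_{t\le j<T}A_+^{t-1-j}g_j^+(y_j).$$
In the norm $\max_t\rho^{T-t}|y_t|$, each of the two summation operators has norm at most $1/(8\varepsilon)$. Hence the right hand side maps the ball of radius $2\sigma$ into itself and is a contraction with constant $1/4$. The last assertion follows from the first formula. $\square$

**Proposition 2.2.** *For every $\delta\in(0,r/2]$ there are an optimal path $\{\xi_t\}$ within $\delta$ of $\bar\xi$, a vector $p$, and numbers $M,\eta>0$ such that*
$$V(x_0+y)\le V(x_0)+p\cdot y+M|y|^2\qquad\text{for }|y|\le\eta. \tag{3}$$

*Proof.* Let $N$ be the closed $\delta$-ball about $\bar\xi$. The paths in $N$ form a compact set under pointwise convergence, and $J$ is continuous on it. So the restriction of $V$ to $\Sigma(N)$ is bounded and upper semicontinuous. Take a closed ball in $\Sigma(N)$ with center $x^*$. For large $M$, the function $V(x)-M|x-x^*|^2$ attains its maximum over this ball at an interior point $x_0$. This gives (3). $\square$

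We have no control of $p$, $M$, $\eta$ as $\delta\to0$. Fix such a path and consider a solution of
$$\psi_t=\nabla_xH(\xi_t,\psi_{t+1}),\qquad\psi_0^+=p^+. \tag{4}$$
Let $\xi_t+\zeta_t$, $0\le t\le T$, with $\zeta_t=(y_t,v_t)$, obey the dynamics and lie within $2r$ of $\bar\xi$. Suppose $y_0\in E^+$ and $|y_0|\le\eta$. By concatenation of paths,
$$\sum_{t<T}\beta^tf(\xi_t+\zeta_t)+\beta^TV(x_T+y_T)\le V(x_0+y_0).$$
Denote
$$R_t=H(\xi_t+\zeta_t,\psi_{t+1})-H(\xi_t,\psi_{t+1})-\psi_t\cdot y_t .$$
Then $f(\xi_t+\zeta_t)-f(\xi_t)=R_t+\psi_t\cdot y_t-\beta\psi_{t+1}\cdot y_{t+1}$. Using (3), the lower bound on $V$, the equality $V(x_0)=\sum\beta^tf(\xi_t)$ and $\psi_0\cdot y_0=p\cdot y_0$, we obtain
$$\sum_{t<T}\beta^tR_t-\beta^T\psi_T\cdot y_T\le M|y_0|^2+C\beta^T. \tag{5}$$

**Proposition 2.3.** *There is a constant $K$, independent of $\delta$ and of the path, such that (4) has a solution with $\limsup_{t\to\infty}|\psi_t|\le K$.*

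*Proof.* We first estimate the slow component by the fast one. Let $C_0$ bound $|\nabla_xf|$ on the $2r$-ball. The recursion in (4) gives
$$|\psi_t^-|\le C_0+\beta(\rho-7\varepsilon)|\psi_{t+1}^-|+\beta\varepsilon|\psi_{t+1}^+|,$$
$$|\psi_t^+|\ge-C_0+\beta(\rho+7\varepsilon)|\psi_{t+1}^+|-\beta\varepsilon|\psi_{t+1}^-|.$$
Hence
$$|\psi_t^-|-|\psi_t^+|\le2C_0+\beta\rho\,(|\psi_{t+1}^-|-|\psi_{t+1}^+|).$$
Put $C_1=2C_0/(1-\beta\rho)$. A solution of the recursion on $0\le t\le T$ with $\psi_T^-=0$ therefore satisfies
$$|\psi_t^-|\le|\psi_t^+|+C_1,\qquad \beta\rho|\psi_{t+1}^+|\le|\psi_t^+|+C_0+\varepsilon C_1. \tag{6}$$
For the homogeneous recursion the same estimates hold with $C_0=C_1=0$. So the affine map $\psi_T^+\mapsto\psi_0^+$ is bijective, and we can achieve $\psi_0^+=p^+$. By (6), each $\psi_t$ is then bounded independently of $T$. A diagonal subsequence as $T\to\infty$ yields a solution of (4) which satisfies (6) for all $t$.

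Now we estimate the fast component. Let $0<\sigma\le r/2$, and let $T$ be so large that $r\rho^{-T}\le\eta$. If $\psi_T^+\neq0$, apply Proposition 2.1 to $\tilde\xi_t=\xi_t$ and $b=-\sigma\psi_T^+/|\psi_T^+|$. By (6),
$$-\psi_T\cdot y_T\ge\sigma|\psi_T^+|-\tfrac\sigma2|\psi_T^-|\ge\tfrac\sigma4|\psi_T|-C.$$
The controls are unchanged, so (4) and Taylor's formula give
$$|R_t|\le C(1+|\psi_{t+1}|)\,\sigma^2\rho^{2(t-T)}.$$
Dividing (5) by $\sigma\beta^T/4$, we obtain
$$|\psi_T|\le\frac{C_2}\sigma+16M\sigma\gamma^T+C_2\sigma\sum_{t=1}^T\gamma^{T-t}|\psi_t| . \tag{7}$$
By (6) we may take $C_2$ so large that this also holds when $\psi_T^+=0$.

Fix $\sigma$ with $C_2\sigma/(1-\gamma)\le1/2$. Then the last term of (7) is at most $\frac12\max_{t\le T}|\psi_t|$, so $\{\psi_t\}$ is bounded. Taking the upper limit in (7) removes the term with $M$ and gives the assertion with $K=2C_2/\sigma$. $\square$

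By a *closed variation* we mean a finite sequence $\omega_j=(\bar y_j,\bar v_j)$, $0\le j<k$, with $\bar y_{j+1}=A\bar y_j+B\bar v_j$ and $\bar y_0=\bar y_k=0$. We put $\omega_j=0$ for all other $j$.

**Theorem 2.1.** *Let $\beta<1$ and $f,F\in C^2$. Let $\bar\xi$ be stable or, more generally, satisfy **S**. Then $\bar\xi$ is extremal. The solution $\bar\psi$ of (1) can be chosen so that every closed variation satisfies*
$$\sum_{j<k}\beta^jD^2_\xi H(\bar\xi,\bar\psi)[\omega_j,\omega_j]\le0. \tag{8}$$

*Proof.* For each $\delta$ take the path of Proposition 2.2 and the sequence of Proposition 2.3. We first show that
$$\nabla_uH(\xi_s,\psi_{s+1})=0\qquad\text{for all }s. \tag{9}$$
Fix $\delta$, $s$ and $v\in\mathbb R^m$; in this step constants may depend on them. Obtain $\tilde\xi$ from $\xi$ by replacing $u_s$ with $u_s+hv$, where $h>0$ is small. The only nonzero defect is $e_s=O(h)$.

Let $T$ be the largest integer with $h\rho^T\le c$, where $c>0$ is so small that Proposition 2.1 applies with $b=0$. Then $\rho^{-T}=O(h)$, and so
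$$\beta^T=(\beta\rho)^T\rho^{-T}=o(h),\qquad |y_0|+|y_s|=O(h),\qquad\sum_{t<T}\beta^t|y_t|^2\le\frac{r^2\beta^T}{1-\gamma}.$$
We have $R_t=O(|y_t|^2)$ for $t\ne s$, and $R_s=h\,\nabla_uH(\xi_s,\psi_{s+1})\cdot v+O(h^2)$. Thus (5) gives $h\,\nabla_uH(\xi_s,\psi_{s+1})\cdot v\le o(h)$. Since $v$ is arbitrary, (9) follows.

Let $\psi^\delta$ be a limit point of the averages $\frac1S\sum_{s<S}\psi_s$ as $S\to\infty$. Then $|\psi^\delta|\le K$. Along the same subsequence, the averages of any fixed shift of $\{\psi_s\}$ have the same limit. Equations (4) and (9) are affine in $\psi$, so $\psi^\delta$ solves (1) up to an error $O(\delta)$. Let $\bar\psi$ be a limit point of $\psi^\delta$ as $\delta\to0$. It solves (1).

It remains to prove (8). Fix a closed variation. From now on constants may depend on it, but not on $h$, $\delta$ or $s$. Let $h$ be small, $\delta\le h$, and $\tilde\xi_t=\xi_t+h\omega_{t-s}$. The defects are $O(h\delta+h^2)=O(h^2)$ for $s\le t<s+k$, and vanish otherwise.

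Let $l$ be the largest integer with $h^2\rho^l\le c$, and put $T=s+l$. For small $c>0$, Proposition 2.1 applies with $b=0$ and gives corrections $|y_t|\le r\rho^{t-T}$. For small $h$ we have $l\ge k$, $\rho^{-l}=O(h^2)$ and $\beta^l=o(h^2)$.

Use (5) with $\zeta_t=h\omega_{t-s}+(y_t,0)$ and $s$ large. For $s\le t<s+k$ we have $y_t=O(h^2)$. Hence, by (4) and (9),
$$R_t=\tfrac12h^2D^2_\xi H(\bar\xi,\psi_{t+1})[\omega_{t-s},\omega_{t-s}]+o(h^2),$$
uniformly in $\delta\le h$ once $|\psi_{t+1}|\le K+1$. After division by $\beta^s$, all the other terms of (5) are bounded in absolute value by
$$C\beta^l\Big(1+|\psi_T|+M\gamma^T+\sum_{t<T}\gamma^{T-t}(1+|\psi_{t+1}|)\Big).$$
The upper limit of this expression as $s\to\infty$ is $O(\beta^l)=o(h^2)$. Therefore
$$\limsup_{s\to\infty}\ \sum_{j<k}\beta^jD^2_\xi H(\bar\xi,\psi_{s+j+1})[\omega_j,\omega_j]\le\alpha(h),$$
where $\alpha(h)\to0$ as $h\to0$ and $\alpha$ does not depend on $\delta\le h$. Averaging over $s$, letting $\delta\to0$ along the chosen sequence, and then letting $h\to0$ gives (8). $\square$

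Under the invertibility hypothesis Q1 of [6], stability can be replaced by attraction.

**Corollary 2.1.** *Let $\beta<1$, let $f,F\in C^2$ with $D_xF$ everywhere nonsingular, and let $V$ be bounded below near $\bar x$. Suppose that $V$ is finite and upper semicontinuous on a nonempty open set, each point of which has an optimal path converging to $\bar\xi$. Then the conclusions of Theorem 2.1 hold, without the assumption of weak stability.*

*Proof.* Weak stability was used only in Proposition 2.2. The maximization used there gives a point $x_0$ of the open set at which (3) holds. Along its optimal path,
$$\beta V(F(x,u_t))\le V(x)-f(x,u_t),$$
with equality at $x=x_t$. Since $F(\cdot,u_t)$ is a local $C^2$ diffeomorphism, an estimate of the form (3) passes from $x_t$ to $x_{t+1}$. A late tail of the path has the properties listed in Proposition 2.2. $\square$

## 3. The one-sided problem

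We now show that the lower bound on $V$ in **S** cannot be dropped, even for generic data. Let $\beta<1$, $f,F\in C^2$ and $\bar\xi=0$. We assume

**R1:** There are $\nu\neq0$ and $\lambda\in(1,1/\beta)$ with $A^T\nu=\lambda\nu$ and $B^T\nu=0$.

**R2:** The Hessian $D^2(\nu\cdot F)(0)$ is negative definite.

Choose linear coordinates $x=(w,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $\nu=(1,0)$. Then
$$A=\begin{pmatrix}\lambda&0\\ a&A_0\end{pmatrix},\qquad B=\begin{pmatrix}0\\B_0\end{pmatrix}.$$
Let $Q(z,u)$ be the quadratic form of the Hessian in **R2**, restricted to $w=0$. Consider the auxiliary problem
$$\text{maximize }\ \frac1{2\lambda}\sum_{t\ge0}\lambda^{-t}Q(z_t,u_t)\quad\text{subject to}\quad z_{t+1}=A_0z_t+B_0u_t. \tag{10}$$
We use the following standard facts [14]. If $(A_0,B_0)$ is stabilizable, the value of (10) is $\frac12z_0^TPz_0$, where $P$ is a negative definite solution of the algebraic Riccati equation. The optimal control is a linear feedback, with closed loop matrix denoted by $A_c$. Both $P$ and $A_c$ depend continuously on the data. Further, we assume

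**R3:** The pair $(A_0,B_0)$ is stabilizable and the spectral radius of $A_c$ is less than $1$.

**R4:** The equilibrium is not extremal.

For $n=1$, **R3** is void. As in [6, Section 4], we take for $X$ and $U$ small balls centered at the equilibrium.

**Theorem 3.1.** *Assume **R1**–**R4**, and let the balls $X,U$ be sufficiently small. There are a $C^1$ function $g$ with $g(0)=0$ and constants $c,C>0$, $\theta\in(0,1)$ such that the following holds for $x_0=(w,z)$ sufficiently near $0$, where $d=w-g(z)$.*

*(i) If $d<0$, there is no path from $x_0$.*

*(ii) If $d\ge0$, there is a unique optimal path from $x_0$, and $|\xi_t|\le C\theta^t(|z|+\sqrt d)$.*

*(iii) If $d\ge0$, then $c\sqrt d\le V(w,z)-V(g(z),z)\le C\sqrt d$.*

*Proof.* Put $\kappa=\beta\lambda<1$. Choose $\theta<1$ larger than $\kappa$ and than the spectral radius of $A_c$. Let $\ell_\theta$ be the space of sequences with finite norm $\sup_t\theta^{-t}|\cdot|$.

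For parameters $(z,s)$ we seek $\{(\xi_t,\mu_t)\}\in\ell_\theta$ solving
$$x_{t+1}=F(\xi_t),\qquad\nabla L_t(\xi_t)=(\pi_t,0),\qquad z_0=z, \tag{11}$$
where
$$\pi_t=\nu+\mu_t,\qquad L_t(\xi)=s\kappa^tf(\xi)+\lambda^{-1}\pi_{t+1}\cdot F(\xi).$$
For $s>0$ these are the normal extremal equations, with the divergent adjoint sequence $\psi_t=\pi_t/(s\kappa^t)$. By **R1**, zero solves (11) for $(z,s)=0$. The equations define a $C^1$ map on $\ell_\theta$ near zero, because $f,F\in C^2$ and $\kappa<\theta<1$.

We check that the linearization at zero is invertible. Write $*$ for terms in $\ell_\theta$ which are given or already determined.

1. The equation $w_{t+1}=\lambda w_t+*$ has exactly one solution in $\ell_\theta$, since $\lambda>\theta$.
2. The equations for $z$, $u$ and the $z$-component $\mu^z$ are the extremal equations of (10) with forcing terms. Substitute $\mu^z_t=Pz_t+\chi_t$. The $u$-equation then determines $u_t$ from $z_t$ and $\chi_{t+1}$, since its coefficient matrix is negative definite. The Riccati equation reduces the rest to $\chi_t=\lambda^{-1}A_c^T\chi_{t+1}+*$, followed by $z_{t+1}=A_cz_t+*$. For given $z_0$, these are uniquely solvable in $\ell_\theta$.
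3. The remaining equation $\mu_t^w=\mu_{t+1}^w+*$ is uniquely solvable in $\ell_\theta$ by summation from infinity.

The implicit function theorem now gives a $C^1$ family of solutions $\xi(z,s)$, $\mu(z,s)$ of norm $O(|z|+|s|)$. Denote the initial state of $\xi(z,s)$ by $(w(z,s),z)$ and its payoff by $J(z,s)$.

By **R2**, if $X,U$ and then $(z,s)$ are small, all $L_t$ are uniformly strongly concave on $X\times U$, and $\xi=\xi(z,s)$ is a path. For any other path $\xi'$ we then have
$$L_t(\xi_t')-L_t(\xi_t)\le\pi_t\cdot(x_t'-x_t)-c|\xi_t'-\xi_t|^2 .$$
Multiply by $\lambda^{-t}$ and sum. The terms containing $\pi$ telescope, and the terminal term tends to zero because $\lambda>1$. If $\xi'$ starts at $(w',z)$, the result is
$$s\big(J(\xi')-J(z,s)\big)+c\sum_t\lambda^{-t}|\xi_t'-\xi_t|^2\le\pi_0^w\,\big(w'-w(z,s)\big), \tag{12}$$
where $\pi_0^w\in[\frac12,2]$.

Put $g(z)=w(z,0)$. For $s=0$, (12) proves (i) and shows that $\xi(z,0)$ is the only path from $(g(z),z)$. For $s>0$, it shows that $\xi(z,s)$ is the unique optimal path from its initial state.

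We claim that $\partial_s\xi(0,0)\neq0$. Otherwise $\dot\mu=\partial_s\mu(0,0)$ satisfies
$$\kappa^t\nabla f(0)+\lambda^{-1}(A^T\dot\mu_{t+1},B^T\dot\mu_{t+1})=(\dot\mu_t,0).$$
The sequence $\kappa^{-1}\dot\mu_{t+1}$ satisfies the same equations. Since the linearization is injective, $\dot\mu_{t+1}=\kappa\dot\mu_t$. But then $\dot\mu_0$ solves (1), contrary to **R4**.

Consequently, for some fixed $t$ we have $|\xi_t(z,s)-\xi_t(z,0)|\ge cs$ for all small $z$ and $s\ge0$. Put $d(z,s)=w(z,s)-g(z)$. Inequality (12) at $(z,0)$ with $\xi'=\xi(z,s)$ gives $d(z,s)\ge cs^2$. Inequality (12) at $(z,s)$ with $\xi'=\xi(z,0)$ gives
$$\tfrac12\,d(z,s)\le s\big(J(z,s)-J(z,0)\big)\le Cs^2 .$$
Thus $d(z,s)$ is comparable to $s^2$, and $J(z,s)-J(z,0)$ is comparable to $s$. By continuity, $d(z,\cdot)$ takes all sufficiently small nonnegative values, uniformly for small $z$. This proves (ii) and (iii). $\square$

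By (ii), the equilibrium is weakly stable. By (iii), the value function does not even have a first order expansion there, so no analogue of the quadratic expansion of [6, Theorem 4.2] holds.

**Corollary 3.1.** *Let $n,m\ge1$, $\beta\in(0,1)$ and $1<\lambda<1/\beta$. Put*
$$F^0(w,z,u)=\big(\lambda w-w^2-|z|^2-|u|^2,\ z/2\big),\qquad f^0(w,z,u)=u^{(1)},$$
*where $u^{(1)}$ is the first component of $u$. Every pair $(f,F)$ sufficiently $C^2$-close to $(f^0,F^0)$ near $0$ has an equilibrium near $0$ which satisfies **R1**–**R4** and at which $D_xF$ is nonsingular. This equilibrium depends on $F$ only.*

*Proof.* Consider the equations
$$F(\xi)=x,\qquad D_uF(\xi)^T\nu=0,\qquad D_xF(\xi)^T\nu=\lambda'\nu$$
for the unknowns $\xi$, $\nu=(1,\nu^z)$ and $\lambda'$. For $F^0$ they have the solution $\xi=0$, $\nu^z=0$, $\lambda'=\lambda$. At this solution the three linearized equations give in turn $\delta x=0$, then $\delta u=0$, and then $\delta\nu^z=0$, $\delta\lambda'=0$. So the solution is nondegenerate and persists under $C^2$ perturbations of $F$. This gives **R1** and **R2**.

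For $F^0$ we have $A_0=A_c=I/2$, so **R3** persists. The matrices $A$ and $I-\beta A^T$ remain invertible. Hence the first equation in (1) has a unique solution, which is close to $0$. Since $\nabla_uf$ is close to a unit vector, the second equation fails. This is **R4**. $\square$

## 4. Three examples

The following examples show that Theorem 2.1 does not survive the removal of a thin set of initial states, the loss of one derivative, or the passage to $\beta=1$. In each of them $X$ and $U$ are sufficiently small open balls about $0$, and $D_xF$ is nonsingular. Thus Q1 of [6] holds.

**Theorem 4.1.** *Let $\beta\in(0,1)$, $x=(a,b)\in\mathbb R^2$, $u\in\mathbb R$ and*
$$F(x,u)=\big(a+a^4-2b^2+u^2,\ b-4a^2b-b^3\big),\qquad f(x,u)=u .$$
*The equilibrium $0$ is not extremal. All paths converge to it, and every $\Sigma(N)$ contains all sufficiently small states with $2a^3\le b^2$. In particular, $\Sigma(N)$ has Lebesgue density one at $0$.*

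*Proof.* Since $B=0$ and $\partial_uf=1$, (1) has no solution.

Write $(a',b')=F(x,0)$. For small $x$,
$$a'^3-a^3=3a^6-6a^2b^2+o(a^6+b^4), \tag{13}$$
$$\tfrac32(4a^2b^2+b^4)\le b^2-b'^2\le2(4a^2b^2+b^4). \tag{14}$$
Put $\Phi=a^3-b^2$. A nonzero control only increases the first component of $F$. Hence on $X\times U$
$$\Phi(F(x,u))-\Phi(x)\ge a^6+b^4 .$$
Since $\Phi$ is bounded on $X$, every path has $x_t\to0$, and then $\sum_t(a_t^6+b_t^4)\le-\Phi(x_0)$. Moreover, $u_t^2=a_{t+1}-a_t-a_t^4+2b_t^2$. So every path converges to $0$, and all paths from $x_0$ lie in a prescribed compact neighborhood of $0$ if $x_0$ is small. By compactness, such an $x_0$ has an optimal path as soon as it has any path.

We claim that $x\in X$ and $2a^3\le b^2$ imply $2a'^3\le b'^2$. If $a\le0$, then $a'\le0$. If $a>0$, then $a^6\le b^4/4$, and (13), (14) give
$$2a'^3-b'^2\le(2a^3-b^2)-4a^2b^2+4b^4.$$
For $a\ge|b|$ the right hand side is nonpositive. For $a<|b|$ it is at most $2|b|^3-b^2+4b^4\le0$. This proves the claim.

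Now use $u_t\equiv0$ from a small $x_0$ with $2a_0^3\le b_0^2$. By induction, $|b_t|\le|b_0|$ and $\Phi(x_0)\le a_t^3\le b_0^2/2$. So the orbit stays in $X$ and is a path.

Finally, the excluded cusp $\{2a^3>b^2\}$ occupies an area $O(r^{5/2})$ in the disc of radius $r$. $\square$

The conclusion (1) involves first derivatives only, and the maximum principle [3] needs no more. Nevertheless, Theorem 2.1 is false in that class. As in [5], we prescribe the value function and the policy and then construct the data.

**Theorem 4.2.** *For every $\beta\in(0,1)$ there is a problem with $n=m=1$, $f(x,u)=u$ and $F\in C^1$ in which every $x_0\in X$ has a unique optimal path. This path satisfies $x_t=2^{-t}x_0$ and $u_t\to0$. The equilibrium $0$ is stable but not extremal.*

*Proof.* Let $W(x)=x-x\log|x|$, $W(0)=0$, and $\varphi(q)=W(q)-\beta W(q/2)$. Then $\varphi'(q)\to+\infty$ as $q\to0$. So $\varphi$ maps a small interval $X=(-\eta,\eta)$ onto an interval $U$, and its inverse $q(u)$ is $C^1$ with $q'(0)=0$. Denote
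$$\ell=\frac q2+\frac{x-q}\beta,\qquad r=\sqrt{\frac{x^2+q^2}8},\qquad\Lambda=\log\frac1r,\qquad\Delta=\frac{(x-q)^2}r,$$
with $\Delta(0,0)=0$, and
$$E(x,q)=W(x)-\varphi(q)-\beta W(\ell).$$
For $\tau>0$ we have $W(\tau x)=\tau W(x)-\tau x\log\tau$. Since $x-q+\beta q/2-\beta\ell=0$, the continuous function $E$ is positively homogeneous of degree one. It vanishes on the diagonal $x=q$ and is smooth near the nonzero points of the diagonal.

Choose a function $P\le E-\Delta$ which is positively homogeneous of degree one, smooth off the origin, and zero on the diagonal. To construct it on the unit circle, use a partition of unity to join $E-\Delta$ near the two diagonal points to the constant $\min(E-\Delta)$ elsewhere. Put
$$G(x,q)=\ell+\frac{P}{\beta\Lambda},\qquad G(0,0)=0.$$
The gradient of $P/\Lambda$ is $O(1/\Lambda)$. So $G$ is $C^1$ near $0$, and $\partial_xG(0,0)=1/\beta$.

Since $W'(\tau)=-\log|\tau|$,
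$$\beta W(G)-\beta W(\ell)=P+I,\qquad I=\beta\int_\ell^G\log\frac r{|\tau|}\,d\tau .$$
We claim that $|I|\le\Delta/2$ for small $r$. The functions $P$ and $|\ell|-r$ are Lipschitz and vanish on the diagonal, so both are $O(|x-q|)$. Fix a small $c>0$.

- If $|x-q|\le cr$, the integrand is $O(|x-q|/r)$ and the interval has length $O(|x-q|/\Lambda)$. So $I=O(\Delta/\Lambda)$.
- If $|x-q|>cr$, then $\Delta>c^2r$. Also $I/(\beta r)$ is the integral of $-\log|\tau|$ over an interval of length $O(1/\Lambda)$ within a fixed bounded interval. So $I=o(r)$ uniformly.

This proves the claim. Therefore, for small $\eta$ and $x,q\in X$,
$$W(x)-\varphi(q)-\beta W(G(x,q))=E-P-I\ge\Delta/2. \tag{15}$$
On the diagonal the left hand side vanishes and $G(x,x)=x/2$.

Define $F(x,u)=G(x,q(u))$. Summing (15) along a path with weights $\beta^t$ gives $J\le W(x_0)$, with equality exactly when $u_t=\varphi(x_t)$ for all $t$. This proves the assertions on optimal paths and stability. Finally, $\partial_uF(0,0)=0$ and $\partial_uf=1$, so (1) has no solution. $\square$

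The last example concerns the undiscounted problem, in terms of which the hypotheses of [6] are formulated. The proof uses a storage function in the sense of dissipativity theory (see [8]), which here is only Hölder continuous.

**Theorem 4.3.** *Let $\beta=1$, $x=(a,b)\in\mathbb R^2$, $u\in\mathbb R$ and*
$$F(x,u)=\big(a+b,\ b+a^2+u^{23}\big),\qquad f(x,u)=a-u^2 .$$
*The equilibrium $0$ is stable and all feasible paths converge to it, but it is not extremal.*

*Proof.* The first component of the first equation in (1) reads $1+\bar\psi_1=\bar\psi_1$. So the equilibrium is not extremal.

Put $r=(a^6+b^4)^{1/12}$ and
$$\Psi(a,b)=ab^3+a^4b+3b|b|^{8/3}.$$
Then $\Psi\in C^1$ and $\Psi(\tau^2a,\tau^3b)=\tau^{11}\Psi(a,b)$ for $\tau>0$. Young's inequality gives $7|a|^3b^2\le\frac14a^6+11a^2|b|^{8/3}$. Hence
$$b\,\partial_a\Psi+a^2\partial_b\Psi=b^4+a^6+7a^3b^2+11a^2|b|^{8/3}\ge\tfrac34r^{12}.$$
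For $x\ne0$ write $x=(r^2\hat a,r^3\hat b)$, where $\hat a^6+\hat b^4=1$. For small $r$, uniformly in $(\hat a,\hat b)$,
$$\Psi(F(x,0))-\Psi(x)=r^{11}\big[\Psi(\hat a+r\hat b,\hat b+r\hat a^2)-\Psi(\hat a,\hat b)\big]\ge\tfrac12r^{12}.$$
Both values of $\Psi$ on the left are $O(r^{11})$. So their real eleventh roots differ by at least $cr^2$. For a suitable $K>0$, the function $S=K\Psi^{1/11}$ thus satisfies
$$S(F(x,0))-S(x)\ge2r^2 .$$
Since $S$ is Hölder continuous with exponent $1/11$, for small $u$ we have
$$|S(F(x,u))-S(F(x,0))|\le C|u|^{23/11}\le u^2/2.$$
As $|a|\le r^2$, it follows that on $X\times U$
$$\Gamma(x,u):=S(F(x,u))-S(x)-f(x,u)\ge r^2+u^2/2. \tag{16}$$

Along any path,
$$\sum_{t<T}f(\xi_t)=S(x_T)-S(x_0)-\sum_{t<T}\Gamma(\xi_t).$$
Since $S$ is bounded on $X$, a path is feasible exactly when $\sum\Gamma(\xi_t)<\infty$. In that case $\xi_t\to0$ and $J=-S(x_0)-\sum\Gamma(\xi_t)$.

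A small $x_0$ can be steered to $0$ in two steps: choose $u_0$ so that $b_1=-a_1$, and then $u_1$ so that $b_2=0$. These controls tend to $0$ with $x_0$. Hence the infimum of $\sum\Gamma(\xi_t)$ over the paths from $x_0$ tends to $0$ with $x_0$.

By (16), for small $x_0$ a minimizing sequence of paths eventually lies in any prescribed compact neighborhood $N\subset X\times U$ of $0$. A pointwise limit of a subsequence is a path in $N$, and it is optimal by Fatou's lemma. This proves stability. $\square$

## 5. Concluding remarks

The proof of Theorem 2.1 rests on the interval (2). A perturbation growing more slowly than $\beta^{-1}$ may be left uncorrected, because the loss it eventually causes is negligible to first order. A perturbation growing faster than $\beta^{-1/2}$ can be produced by a change of the initial state whose quadratic cost is negligible. The interval is empty for $\beta=1$, and the quadratic estimate is unavailable for $C^1$ data. In both Theorem 4.2 and Theorem 4.3 the uncontrollable eigenvalue is exactly $1/\beta$.

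Corollary 3.1 does not contradict [6], where the data are fixed and $\beta$ tends to $1$, since **R1** requires $\beta<1/\lambda$. It shows that at a given discount, controllability and the equations (1) can fail robustly at an equilibrium which attracts an open set of optimal paths. For $n=1$ the mechanism is the familiar one of an impatient agent who runs wealth down to the least sustainable level. In Theorem 3.1 this level is the hypersurface $w=g(z)$. It is created by the dynamics, although the limiting state and control are interior points of $X$ and $U$. We do not claim that **R1**–**R4** describe all robust examples.

Finally, Theorem 2.1 ensures that the linear-quadratic truncation at a stable equilibrium is defined, but not that it is accurate. Take $F=2x+u^3$, $f=-u^2$, $X=(-1,1)$, $U=\mathbb R$ and $2^{-2/3}<\beta<1$. Subadditivity of $|\cdot|^{2/3}$ gives
$$u^2+\beta|2F(x,u)|^{2/3}\ge|2x|^{2/3},$$
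with equality when $F(x,u)=0$. So reaching $0$ in one step is optimal. The equilibrium is stable and extremal, yet $V(x)=-|2x|^{2/3}$. For the approximation itself, some further hypothesis such as Q4 remains necessary.
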